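\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}

\title{\bf Vacancies versus Irregularity in\\ Diversity-Seeking Jump Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a diversity-seeking jump game, agents of several types occupy the nodes of a network, and jump to empty nodes to increase the fraction of their neighbors whose type differs from their own. Improving response dynamics are known to converge on regular graphs with one empty node, and may cycle if either assumption is dropped. We ask how the two assumptions trade off, and show that one more empty node costs exactly as much as one more unit of irregularity. Consider the games with at most $k\ge2$ types and at most $h$ empty nodes on connected graphs with degrees between $\delta$ and $\Delta\ge3$, and let $\sigma=\Delta-\delta+h$. All these games are potential games if and only if $\sigma\le2$, or $\sigma=3$ and $k=2$. In particular, on regular graphs of degree at least three, three empty nodes never cause a cycle with two types, but can do so with three types. When $\sigma\le3$, a polynomial number of suitably chosen improving moves leads from any assignment to an equilibrium, for any number of types. If stubborn agents are allowed and $\Delta\ge5$, equilibria may fail to exist when $\sigma\ge6$, and already when $\sigma=4$ if $\Delta\equiv2\pmod3$.
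\end{abstract}

\section{Introduction}

Schelling's model of residential segregation \cite{schelling69,schelling71} places agents of different types on a network, and lets those who dislike the composition of their neighborhood move to vacant locations. Its game-theoretic versions \cite{chauhan,echzell,elkind} replace the random moves by strategic ones. A basic question about these games is whether the agents ever stop moving.

Narayanan, Sabbagh and Voudouris \cite{nsv} introduced {\em diversity-seeking jump games}, in which each agent maximizes the fraction of its neighbors that belong to other types. They proved that improving response dynamics always converge if the graph is regular and has a single empty node. They also found two ways in which convergence can fail. One keeps the single empty node and uses a tree with unequal degrees. The other keeps the graph regular and uses as many empty nodes as the degree.

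Irregularity is a fixed property of the network, whereas vacancies travel as the agents move. Yet they have a common effect: both allow an agent to change the {\em number} of its neighbors by jumping. This suggests the question that we study here.
\begin{quote}
{\em Can vacancies be exchanged for irregularity, and how much of the two together can the dynamics tolerate?}
\end{quote}

\subsection{Our Contribution}

Let $\calG(\delta,\Delta,h,k)$ be the class of diversity-seeking jump games with at most $k$ types and at most $h$ empty nodes, played on connected graphs whose degrees lie between $\delta$ and $\Delta$. We call $\sigma=\Delta-\delta+h$ the {\em spread} of the class. Our main result determines which of these classes guarantee convergence.

\begin{theorem}\label{thm:main}
Let $1\le\delta\le\Delta$, $h\ge1$, $k\ge2$ and $\sigma=\Delta-\delta+h$. Every game in $\calG(\delta,\Delta,h,k)$ is a potential game if and only if
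\[
\Delta\le2,\qquad\text{or}\qquad \sigma\le2,\qquad\text{or}\qquad \sigma=3\text{ and }k=2.
\]
This holds whether or not stubborn agents are allowed.
\end{theorem}

Convergence for $\Delta\le2$ and for $\sigma=1$ was shown in \cite{nsv}. Theorem~\ref{thm:main} says that, once $\Delta\ge3$, only the sum of the degree gap and the number of empty nodes matters. The size of the degrees plays no role, and the number of types matters for just one value of the sum.

The positive results are in Section~\ref{sec:convergence}. On a graph $(V,E)$, the dynamics stop after $O(|E|)$ moves if $\sigma\le2$, and after $O(|V||E|)$ moves if $\sigma=3$ and $k=2$. For two types, this covers all rectangular grids and all graphs of maximum degree three with one empty node, as well as all regular graphs with up to three empty nodes. At spread three, the usual edge-counting potential no longer decreases strictly. We break its ties with a quadratic function of the neighborhoods of the {\em empty} nodes.

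In Section~\ref{sec:cycles}, we construct improving response cycles at every boundary point of the characterization. The cycles of \cite{nsv} on $\Delta$-regular graphs require $\Delta\ge4$ and use $\Delta$ empty nodes. For every $\Delta\ge3$, ours use three empty nodes with three types, or four with two types, and both numbers are optimal. The regular case of Theorem~\ref{thm:main} thus answers the questions of \cite{nsv} about $3$-regular graphs and about regular graphs with two or three empty nodes. For $\Delta\ge4$, the characterization also carries over to similarity-seeking jump games.

In Section~\ref{sec:existence}, we turn to the existence of equilibria. Although games of spread three can cycle, we show that $O(|E|^2)$ suitably chosen improving moves always reach an equilibrium, for any number of types and even with stubborn agents. This fails at spread four: we give games with stubborn agents and no equilibrium for every $\Delta\ge5$ with $\Delta\equiv2\pmod3$. For the other values of $\Delta\ge5$, our examples have spread five or six, and we do not determine the exact threshold for existence.

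\subsection{Related Work}

The closest work is \cite{nsv}. In addition to the results above, it proves convergence on spider graphs with one empty node, and the existence of equilibria on trees without stubborn agents. Those two results use the shape of the graph rather than its degrees, and are incomparable with ours. Narayanan et al.~\cite{variety} later considered agents who maximize the {\em number} of other types in their neighborhood. They proved convergence in several cases, including two types and a single empty node. Alimi et al.~\cite{alimi} gave an entropy potential that applies to diversity-seeking agents who share resources rather than occupy the nodes of a graph.

For similarity-seeking agents, Chauhan et al.~\cite{chauhan} and Echzell et al.~\cite{echzell} studied how convergence depends on Schelling's tolerance threshold, and the latter found cycles in jump games on regular graphs. Elkind et al.~\cite{elkind} studied jump games in which the agents maximize their fraction of same-type neighbors, and showed that equilibria need not exist. For single-peaked utilities, Friedrich et al.~\cite{friedrich} found a cycle on a regular graph with only one empty node.

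The degree gap $\Delta-\delta$ was used by Bil\`o et al.~\cite{bilo} for similarity-seeking {\em swap} games, which have no empty nodes. They showed that the number of same-type edges increases with every profitable swap if the gap is at most one, and does not decrease if the gap is two. Our Lemma~\ref{lem:move}(a) is an analogue of this fact for jumps. The conclusions differ, however: as they note, swap games with two types and gap two may have no equilibrium.

We borrow two further ingredients. The function $U$ below is, up to an affine transformation, the potential of \cite{nsv} with parameter $1/2$, which in turn follows \cite{chauhan,echzell,elkind}. The example in Theorem~\ref{thm:none} adapts the three-node gadget from the hardness proof of \cite{nsv}.

\section{The Model and Notation}

A game is played on a simple connected graph $G=(V,E)$, called the {\em topology}, by $n<|V|$ agents, each of which has a {\em type}. An {\em assignment} places the agents on distinct nodes. We refer to its $|V|-n$ empty nodes as {\em holes}. A {\em stubborn} agent has a fixed location, while a {\em strategic} agent may jump to any hole. The utility of an agent is the fraction of the agents adjacent to it whose type differs from its own, and is $0$ if no agent is adjacent to it.

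\begin{definition}
The {\em spread} of a game with minimum degree $\delta$, maximum degree $\Delta$ and exactly $h$ holes is $\sigma=\Delta-\delta+h$.
\end{definition}

The spread of a game is at most the spread of any class $\calG(\delta,\Delta,h,k)$ that contains it.

\subsection{Equilibria and Improving Response Dynamics}

A jump of a strategic agent is an {\em improving move} if it strictly increases the utility of that agent. An {\em equilibrium} is an assignment without improving moves. A game is a {\em potential game} if some real function on the assignments decreases with every improving move. Equivalently, every sequence of improving moves is finite \cite{monderer}. As there are finitely many assignments, this fails exactly when there is an {\em improving response cycle} (IRC), a nonempty sequence of improving moves that returns to its starting assignment.

\subsection{The Parameters of a Move}\label{sec:parameters}

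Suppose that, in assignment $C$, an agent $\calA$ of type $c$ jumps from node $s$ to the hole $t$, producing assignment $C'$. For $v\in\{s,t\}$, consider the agents other than $\calA$ that are adjacent to $v$. Let $p_v$ of them have type $c$ and let $q_v$ have other types, and put
\[
d_v=p_v+q_v,\qquad x_v=p_v-q_v .
\]
The utility of $\calA$ at $v$ is $q_v/d_v$, or $0$ if $d_v=0$. We write $[u\sim v]$ for the indicator that nodes $u$ and $v$ are adjacent, and set $a=[s\sim t]$. The $h-1$ holes of $C$ different from $t$ are the {\em other holes} of the move. If $v$ is adjacent to $e_v$ of them, then $d_v=\deg(v)-a-e_v$. Consequently,
\begin{equation}\label{eq:range}
\delta-(h-1)-a\;\le\; d_v\;\le\;\Delta-a,
\qquad\text{and so}\qquad |d_t-d_s|\le\sigma-1 .
\end{equation}

Let $M(C)$ be the number of edges with two occupied endpoints. Let $U(C)$ be the number of edges joining agents of the same type, minus the number of edges joining agents of different types. Then
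\[
U(C')-U(C)=x_t-x_s,\qquad M(C')-M(C)=d_t-d_s .
\]
Finally, the {\em margin} $f_c(v,C)$ of type $c$ at node $v$ is the number of agents of type $c$ adjacent to $v$, minus the number of agents of other types adjacent to $v$. For the move above,
\begin{equation}\label{eq:margin}
f_c(t,C)=x_t+a,\qquad f_c(s,C')=x_s+a .
\end{equation}

\section{Convergence in Games of Small Spread}\label{sec:convergence}

In this section, we prove the positive part of Theorem~\ref{thm:main}. Here $\delta$, $\Delta$, $h$ and $\sigma$ are the parameters of a fixed game, which may have stubborn agents. We first compare the preferences of an agent with the function $U$.

\begin{lemma}\label{lem:move}
Consider a move with $|d_t-d_s|\le2$.
\begin{enumerate}
\item[(a)] If the move is improving, then $x_t\le x_s$. If moreover $x_t=x_s$, then one of the following holds:
\begin{enumerate}
\item[(i)] $(p_t,q_t)=(p_s+1,q_s+1)$, and either $x_s\ge1$ or $d_s=0$;
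\item[(ii)] $(p_t,q_t)=(p_s-1,q_s-1)$, and $x_s\le-1$.
\end{enumerate}
\item[(b)] If $x_t<x_s$, $q_t\ge1$, and the agent has utility less than $1$ at $s$, then the move is improving.
\end{enumerate}
\end{lemma}

\begin{proof}
An improving move has $q_t\ge1$, so we may assume this in both parts. If $d_s=0$, then (b) is immediate. Also $p_t\le1\le q_t$, so $x_t\le0=x_s$, with equality only if $p_t=q_t=1$. This gives (a).

Now let $d_s\ge1$, and put $\alpha=p_t-p_s$ and $\beta=q_t-q_s$. Then $|\alpha+\beta|\le2$ and $x_t-x_s=\alpha-\beta$. The move is improving if and only if $q_tp_s>p_tq_s$, that is,
\begin{equation}\label{eq:improving}
\beta p_s>\alpha q_s .
\end{equation}

For (a), suppose that \eqref{eq:improving} holds and $\alpha\ge\beta$. We cannot have $\beta\le0\le\alpha$, so either $\alpha\ge\beta\ge1$ or $-1\ge\alpha\ge\beta$. Hence $\alpha=\beta=1$ or $\alpha=\beta=-1$. Inequality \eqref{eq:improving} then says that $x_s>0$ or $x_s<0$, respectively.

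For (b), the conditions $\alpha<\beta$ and $|\alpha+\beta|\le2$ force $\alpha\le0\le\beta$. The assumption on the utility gives $p_s\ge1$. If $\beta\ge1$, then $\beta p_s>0\ge\alpha q_s$. If $\beta=0$, then $\alpha\le-1$ and $q_s=q_t\ge1$, so $\beta p_s=0>\alpha q_s$.
\end{proof}

We call an improving move {\em strict} if it decreases $U$, and a {\em tie} if it leaves $U$ unchanged. A tie of kind (i) is a {\em dilution}, and one of kind (ii) is a {\em concentration}. The {\em value} of a tie is $x=x_s=x_t$.

\begin{theorem}\label{thm:two}
If $\sigma\le2$ or $\Delta\le2$, then, for any number of types, every sequence of improving moves has length $O(|E|)$.
\end{theorem}

\begin{proof}
If $\sigma\le2$, then $|d_t-d_s|\le1$ by \eqref{eq:range}. By Lemma~\ref{lem:move}(a), every improving move is strict, and $U$ is an integer between $-|E|$ and $|E|$.

If $\Delta\le2$, the lemma again applies to every move. A concentration would have $d_t=0$, and so would not be improving. Strict moves and dilutions both decrease the integer $3U-M$, which recovers the convergence result of \cite{nsv} for this case.
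\end{proof}

\subsection{Games of Spread Three}

At spread three, ties can occur, but only between very particular pairs of nodes.

\begin{lemma}\label{lem:ties}
Let $\sigma=3$ and $\Delta\ge3$. For any number of types, every improving move is strict or a tie, and the following hold.
\begin{enumerate}
\item[(a)] In a dilution, $s$ has degree $\delta$ and is adjacent to all the other holes, while $t$ has degree $\Delta$ and is adjacent to none of them. In a concentration, the same holds with $s$ and $t$ exchanged.
\item[(b)] A dilution has $x\ge0$, and $x=0$ only if $\Delta=3$ and $a=1$. In particular, $x+a\ge1$.
\item[(c)] A concentration has $x\le-1$, and hence $x+a\le0$. If $\Delta=3$, it has $a=0$.
\item[(d)] If two consecutive moves are ties, then one is a dilution and the other is a concentration.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:range}, both $d_s$ and $d_t$ lie between $\Delta-2-a$ and $\Delta-a$, so Lemma~\ref{lem:move} applies. In a tie they differ by two, so both bounds are attained. This proves (a). A dilution with $x<1$ has $d_s=0$, and thus $x=0$ and $\Delta-2-a=0$. This proves (b). A concentration has $\Delta-2-a=d_t\ge1$, which proves (c).

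For (d), suppose first that $h=1$, so that $\delta=\Delta-2$. A dilution needs the hole to have degree $\Delta$, and leaves a hole of degree $\delta$. A concentration does the opposite. Now let $h\ge2$. After a dilution, one hole is adjacent to all the others. Every hole then has an adjacent hole, so by (a) no dilution is possible. After a concentration, one hole is adjacent to none of the others. No hole is then adjacent to all the others, so no concentration is possible.
\end{proof}

It is useful to view a jump from $s$ to $t$ as a hole traveling from $t$ to $s$. With two types, \eqref{eq:margin} shows that a hole keeps its margin when it travels in a tie. By Lemma~\ref{lem:ties}(a), the margins of all the other holes shift by the same amount. These two facts give a second potential.

\begin{theorem}\label{thm:three}
In a game with two types and $\sigma=3$, every sequence of improving moves has length $O(|V||E|)$.
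\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two}, we may assume that $\Delta\ge3$. Call the types red and blue. Label the holes $1,\ldots,h$, where $h\le3$. When an agent jumps from $s$ to $t$, the new hole $s$ inherits the label of $t$. Let $\varphi_i$ be the margin of red at hole $i$, so that the margin of blue there is $-\varphi_i$. Let $W$ be the number of red agents minus the number of blue agents on nodes of degree $\Delta$. Define
\[
Q=\begin{cases}
-\varphi_1W & \text{if } h=1,\\[2pt]
\bigl(\sum_i\varphi_i\bigr)^2-(h-1)\sum_i\varphi_i^2 & \text{if } h\in\{2,3\},
\end{cases}
\qquad\qquad
\Phi=60|V|\,U+3Q+M .
\]
The function $\Phi$ is integral and $|\Phi|=O(|V||E|)$. It therefore suffices to show that every improving move $C\to C'$ decreases it. Let $j$ be the label of the traveling hole. Put $\varepsilon=1$ if the moving agent is red, and $\varepsilon=-1$ otherwise. By \eqref{eq:margin}, $\varphi_j$ changes from $\varepsilon(x_t+a)$ to $\varepsilon(x_s+a)$.

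\medskip\noindent
{\bf Case 1: The move is a tie.}
Then $\varphi_j=\varepsilon(x+a)$ is unchanged. Put $\theta=1$ for a dilution and $\theta=-1$ for a concentration. If $h=1$, then $W$ changes by $\theta\varepsilon$ by Lemma~\ref{lem:ties}(a), and so
\[
Q(C')-Q(C)=-\theta(x+a).
\]
If $h\ge2$, the same lemma shows that every $\varphi_i$ with $i\ne j$ changes by $\eta=-\theta\varepsilon$. Writing $S=\sum_i\varphi_i$ for the sum in $C$, we obtain
\begin{align*}
Q(C')-Q(C)&=2(h-1)\eta S+(h-1)^2-(h-1)\bigl(2\eta(S-\varphi_j)+h-1\bigr)\\
&=2(h-1)\eta\varphi_j=-2(h-1)\,\theta(x+a).
\end{align*}
By Lemma~\ref{lem:ties}(b), a dilution thus decreases $Q$ by at least $1$, while it increases $M$ by $2$. By Lemma~\ref{lem:ties}(c), a concentration does not increase $Q$, while it decreases $M$ by $2$. In both cases, $\Phi$ decreases.

\medskip\noindent
{\bf Case 2: The move is strict.}
Let $\ell=x_s-x_t\ge1$. Then $\varphi_j$ changes by $\pm\ell$, while $W$ and each of the other $\varphi_i$ change by at most $1$. If $h=1$, then $Q$ changes by at most $\ell|V|+\Delta$. If $h\ge2$, the partial derivatives of $Q$ are at most $6\Delta$ in absolute value on $[-\Delta,\Delta]^h$, so $Q$ changes by at most $6\Delta(\ell+2)$. Both bounds are at most $18\ell|V|$. Hence
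\[
\Phi(C')-\Phi(C)\le-60\ell|V|+54\ell|V|+2<0. \qedhere
\]
\end{proof}

\section{Improving Response Cycles}\label{sec:cycles}

In this section, we prove the negative part of Theorem~\ref{thm:main}. Fix $\Delta\ge3$. There are seven boundary cases, which we cover with three constructions; see Table~\ref{tab:cases}. All agents may be taken to be strategic. We call an agent {\em idle} if it does not move in the sequence that we describe.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $h=1$ & $h=2$ & $h=3$ & $h=4$\\
\midrule
$k=3$, $\delta=\Delta-3+h$ & Lemma~\ref{lem:belt} & Lemma~\ref{lem:belt} & Lemma~\ref{lem:ring} & \\
$k=2$, $\delta=\Delta-4+h$ & Lemma~\ref{lem:blocks} & Lemma~\ref{lem:belt} & Lemma~\ref{lem:blocks} & Lemma~\ref{lem:belt}\\
\bottomrule
\end{tabular}
\caption{The boundary cases. The case $k=2$, $h=1$ arises only for $\Delta\ge4$.}
\label{tab:cases}
\end{table}

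In each construction, we give a sequence of improving moves that restores the initial pattern up to a renaming of nodes and types. The sequence can then be continued forever, so the game has an IRC.

\begin{lemma}\label{lem:ring}
There is a game with three types and three holes on a connected $\Delta$-regular graph that has an IRC.
\end{lemma}

\begin{proof}
Let $F$ be a connected $(\Delta-2)$-regular graph, such as $K_{\Delta-1}$. Take nine copies $F_i$ of $F$, for $i\in\Z_9$, and join each node of $F_i$ to its counterpart in $F_{i+1}$. The resulting graph is connected and $\Delta$-regular. Fix a node of $F$, and let $v_i$ be its copy in $F_i$.

The types are the elements of $\Z_3$. Every node of $F_i$ other than $v_i$ holds an idle agent of type $i\bmod3$. Thus, the neighbors of $v_i$ are $v_{i-1}$, $v_{i+1}$, and $\Delta-2$ nodes with idle agents of that type. Consider the following two moves, where $\circ$ denotes a hole.
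\[
\begin{array}{l|ccccccccc}
 & v_0&v_1&v_2&v_3&v_4&v_5&v_6&v_7&v_8\\ \hline
\text{type of the idle neighbors} &0&1&2&0&1&2&0&1&2\\ \hline
\text{initially} &\circ&2&\circ&0&\circ&2&1&1&0\\
\text{after } v_3\to v_0 &0&2&\circ&\circ&\circ&2&1&1&0\\
\text{after } v_6\to v_3 &0&2&\circ&1&\circ&2&\circ&1&0
\end{array}
\]
The first agent improves from $0$ to $1/\Delta$, and the second from $(\Delta-1)/\Delta$ to $1$. The final pattern, including the idle agents, arises from the initial one by adding $2$ to every index and every type.
\end{proof}

Taking $F$ to be a cycle shows that this IRC occurs on an ordinary toroidal grid. The next construction has no idle agents.

\begin{lemma}\label{lem:belt}
For each $(k,h,\delta)\in\{(2,2,\Delta-2),\,(3,1,\Delta-2),\,(3,2,\Delta-1),\,(2,4,\Delta)\}$, some game in $\calG(\delta,\Delta,h,k)$ has an IRC.
\end{lemma}

\begin{proof}
Put $j=\delta-(\Delta-2)$, and choose $P$ as follows.
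\[
\begin{array}{c|cccc}
(k,h) & (2,2) & (3,1) & (3,2) & (2,4)\\ \hline
j & 0&0&1&2\\
P & 6\Delta+1 & 6\Delta+2 & 6\Delta+4 & 6\Delta+1
\end{array}
\]
In every case $j\le h-1$, the number $P$ is coprime to $k$, and $h\equiv2P\pmod k$. Let $J$ consist of the $\Delta-2$ smallest integers $m\ge2$ with $m\equiv1-P\pmod k$. All of them are less than $3\Delta$.

The topology has nodes $u_i$ and $w_i$ for $i\in\Z_P$, and the following edges for every $i$:
\begin{itemize}
\item $u_iw_{i+m}$ for $m\in J$;
\item $u_iw_{i-r}$ for $0\le r<j$;
\item $w_iw_{i+k}$ if $j=0$, and $w_iw_{i+P/2}$ if $j=1$.
\end{itemize}
Each $u_i$ has degree $\Delta-2+j=\delta$, and each $w_i$ has degree $(\Delta-2)+j+(2-j)=\Delta$. There is a path from $w_i$ to $w_{i+k}$ if $j=0$, to $w_{i+3}$ if $j=1$ (where $3\in J$), and to $w_{i+1}$ if $j=2$. Each of these steps is coprime to $P$, so the graph is connected.

The types are the elements of $\Z_k$. Let $z=P-h+1$. Initially, $u_i$ holds an agent of type $i$ for $0\le i<P$, and $w_i$ holds an agent of type $i+P-1$ for $1\le i<z$. The $h$ nodes $w_z,\ldots,w_P$ are holes. We make the moves
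\[
u_0\to w_z,\qquad w_1\to u_0 .
\]
The neighbors $w_m$ of $u_0$ with $m\in J$ hold agents of type $0$. Its remaining $j$ neighbors are holes, and differ from $w_z$ because $j\le h-1$. Neither move affects these nodes. Hence $u_0$ offers utility $0$ to type $0$, and utility $1$ to every other type.

The first moving agent has type $0$. Its move is improving because $w_z$ has a neighbor of another type:
\begin{itemize}
\item if $j=0$, the agent at $w_{z+k}=w_{k-h+1}$ has type $k-h+P\equiv-P\not\equiv0$;
\item if $j=1$, the agent at $w_{z+P/2}=w_{P/2-1}$ has type $9\Delta+4\equiv1$;
\item if $j=2$, the agents at $u_z$ and $u_{z+1}$ have different types.
\end{itemize}
The second moving agent has type $P\not\equiv0$. Its move is improving because $w_1$ has a neighbor of that same type, namely $w_{1+k}$ if $j=0$, and $u_1$ if $j\ge1$ (where $P\equiv1$).

After the two moves, $u_0=u_P$ holds type $P$, and $w_z$ holds type $0\equiv2P-h=z+P-1$. The holes are $w_{z+1},\ldots,w_{P+1}$. This is the initial pattern with $1$ added to every index and every type.
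\end{proof}

\begin{lemma}\label{lem:blocks}
Let $h\in\{1,3\}$ and $\delta=\Delta-4+h\ge1$. Some game in $\calG(\delta,\Delta,h,2)$ has an IRC.
\end{lemma}

\begin{proof}
For each $i\in\Z_9$, take a complete bipartite graph, called a {\em block}, with sides $L_i$ of size $\Delta-2$ and $R_i$ of size $\delta$. Add a perfect matching between $R_i$ and $R_{i+1}$ for every $i$. The graph is connected, the nodes of $L_i$ have degree $\delta$, and those of $R_i$ have degree $\Delta$.

Fill blocks $1,4,7$ with idle red agents and blocks $2,5,8$ with idle blue agents. Call the remaining blocks $X$, $Y$ and $Z$. Every node of $R_X\cup R_Y\cup R_Z$ has an idle neighbor of each type, and so always offers a utility strictly between $0$ and $1$. We will change the types of the agents on these blocks as follows.
\[
\begin{array}{l|cc|cc|cc}
 & L_X&R_X&L_Y&R_Y&L_Z&R_Z\\ \hline
\text{before}&\text{red}&\text{red}&\text{red}&\text{blue}&\text{blue}&\text{blue}\\
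\text{after}&\text{blue}&\text{red}&\text{red}&\text{red}&\text{blue}&\text{blue}
\end{array}
\]
Throughout, $R_X$ holds at least one agent, and only red ones. The nodes of $L_X$ thus offer utility $0$ to red agents and $1$ to blue agents. Hence every red move from $L_X$ to $R_Y$, and every blue move from $R_Y$ to $L_X$, is improving.

\medskip\noindent
{\bf Case 1: $h=3$.}
Each of $R_X$, $R_Y$ and $R_Z$ has one hole and $\Delta-2$ agents. A red agent moves from $L_X$ to the hole in $R_Y$, and then a blue agent moves from $R_Y$ to the vacated node. We perform this pair of moves $\Delta-2$ times. At the end, each of $R_X$, $R_Y$ and $R_Z$ again has one hole.

\medskip\noindent
{\bf Case 2: $h=1$.}
The hole is in $L_Y$, and $|R_Y|=\Delta-3\ge1$. First, a red agent moves from $L_X$ to the hole, improving from $0$ to $1$. Next, a blue agent moves from $R_Y$ to the hole in $L_X$, and a red agent moves from $L_X$ to the vacated node. We perform this last pair of moves $\Delta-3$ times. At the end, the hole is in $L_X$.

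\medskip
In both cases, the final pattern is the initial one with $(Z,X,Y)$ in place of $(X,Y,Z)$, and with red and blue exchanged on these blocks. We used only that each node of $R_X\cup R_Y\cup R_Z$ has an idle neighbor of each type, so the argument can be repeated.
\end{proof}

We can now complete the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency follows from Theorems~\ref{thm:two} and~\ref{thm:three}. For necessity, let $\Delta\ge3$. If $\sigma=3$ and $k\ge3$, then $h\le3$ and $\delta=\Delta-3+h$, so the first row of Table~\ref{tab:cases} provides an IRC. If $\sigma\ge4$, put $h'=\min\{h,4\}$ and $\delta'=\Delta-4+h'$. Then $\delta\le\delta'\le\Delta$, so the class contains $\calG(\delta',\Delta,h',2)$, and the second row provides an IRC.
\end{proof}

In the {\em similarity-seeking} jump games of \cite{elkind}, the utility of an agent is the fraction of adjacent agents that share its type, and is again $0$ if there are none. As observed in \cite{nsv}, agents without neighbors prevent the two models from being complementary. For $\Delta\ge4$, this does not affect the threshold.

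\begin{corollary}
For $\Delta\ge4$, Theorem~\ref{thm:main} also holds for similarity-seeking jump games.
\end{corollary}

\begin{proof}
If $d_s,d_t\ge1$, then the two utilities of the moving agent add up to $1$, both at $s$ and at $t$. Such a move is improving in one model exactly when its reverse is improving in the other. All moves in our three constructions satisfy $d_s,d_t\ge1$, so reversing them gives the required IRCs. If $\sigma\le3$, then \eqref{eq:range} gives $d_s,d_t\ge\delta-h=\Delta-\sigma\ge1$ for every move. A similarity-seeking game in the class then has an IRC only if the corresponding diversity-seeking game does.
\end{proof}

\section{Existence of Equilibria}\label{sec:existence}

In this section, we show that the cycles at spread three can always be escaped, and then give games of slightly larger spread that have no equilibrium. Call an assignment {\em settled} if it admits no strict improving move.

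\begin{theorem}\label{thm:escape}
Consider a game of spread at most three, with any number of types and possibly with stubborn agents. Every sequence of improving moves in which ties are played only at settled assignments has length $O(|E|^2)$. In particular, an equilibrium exists, and one can be reached from any assignment in polynomial time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two}, we may assume that $\sigma=3$ and $\Delta\ge3$. The function $U$ never increases, so there are at most $2|E|$ strict moves. We will show that there are at most $2|E|+1$ consecutive ties. The first step is that a type which can dilute at a settled assignment has a majority around every hole.

\begin{claim}\label{claim:majority}
Let $C$ be settled, and suppose that an agent of type $c$ at node $s$ has a dilution of value $x$. Then every hole $v$ satisfies $f_c(v,C)\ge1$. If $v$ is adjacent to an agent of another type, then also $f_c(v,C)\ge x+[v\sim s]$.
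\end{claim}

\begin{proof}
If $v$ is adjacent to no agent of another type, then $f_c(v,C)\ge\delta-(h-1)=\Delta-2\ge1$. Otherwise, consider the jump from $s$ to $v$, for which $x_v=f_c(v,C)-[v\sim s]$ and $q_v\ge1$. The agent has utility less than $1$ at $s$, since $x\ge0$. As $C$ is settled, Lemma~\ref{lem:move}(b) gives $x_v\ge x$, which is the second inequality. The first follows if $x\ge1$. If $x=0$, then $s$ is adjacent to every hole by Lemma~\ref{lem:ties}(a) and (b), and it follows again.
\end{proof}

For the next two claims, let $C_0$ be settled and let $C_0\to C_1\to C_2$ be a dilution followed by a concentration. In the dilution, an agent $\calA$ of type $c$ jumps from $s$ to $t$, with value $x$ and $a=[s\sim t]$. In the concentration, an agent $\calB$ of type $c'$ jumps from $s'$ to $t'$, with value $x'$ and $a'=[s'\sim t']$.

\begin{claim}\label{claim:different}
We have $c'\ne c$.
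\end{claim}

\begin{proof}
Suppose that $c'=c$. By \eqref{eq:margin} and Lemma~\ref{lem:ties},
\[
f_c(t',C_1)=x'+a'\le0,\qquad f_c(s,C_1)=x+a\ge1 .
\]
Thus $t'\ne s$, so $t'$ is one of the other holes of the dilution. It is adjacent to $s$ and not to $t$. It is also adjacent to an agent of another type, because the move of $\calB$ is improving. That agent is in the same place in $C_0$, so Claim~\ref{claim:majority} gives
\[
x'+a'=f_c(t',C_1)=f_c(t',C_0)-1\ge x .
\]
Since $x'\le-1$ and $x\ge0$, we obtain $x=0$ and $a'=1$. The first equality forces $\Delta=3$ by Lemma~\ref{lem:ties}(b), and the second then contradicts Lemma~\ref{lem:ties}(c).
\end{proof}

\begin{claim}\label{claim:same}
If $C_2$ is settled and an agent of type $c''$ has a dilution in $C_2$, then $c''=c$.
\end{claim}

\begin{proof}
The node $s'$ is a hole of $C_2$. By Claim~\ref{claim:majority}, $f_{c''}(s',C_2)\ge1$. On the other hand, $f_{c'}(s',C_2)=x'+a'\le0$ by \eqref{eq:margin}. Hence $c''\ne c'$.

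Suppose that $c''\ne c$, so that the three types are distinct. The sum $f_c(s',C_2)+f_{c''}(s',C_2)$ equals $-2$ times the number of agents adjacent to $s'$ whose type is neither $c$ nor $c''$. There is such an agent, of type $c'$, because the concentration has $p_{s'}=p_{t'}+1\ge1$. Therefore
\[
f_c(s',C_2)\le-3 .
\]

In $C_1$, agent $\calA$ has a neighbor of its own type, since $p_t=p_s+1$. Also $f_c(t,C_1)=x\ge0$. The move of $\calB$ leaves that neighbor in place, and lowers this margin by at most $1$. So in $C_2$, agent $\calA$ has utility less than $1$, and $f_c(t,C_2)\ge-1$. By Lemma~\ref{lem:move}(b), its jump from $t$ to $s'$ is a strict improving move. This contradicts the assumption that $C_2$ is settled.
\end{proof}

Now consider a run of consecutive ties, each played at a settled assignment. Dilutions and concentrations alternate, by Lemma~\ref{lem:ties}(d). By Claim~\ref{claim:same}, all the dilutions are made by agents of one type $c$. Each of them increases the number of edges between agents of type $c$ by one. By Claim~\ref{claim:different}, the concentrations between them do not change this number. The run thus contains at most $|E|$ dilutions and at most $2|E|+1$ moves, as required.

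To reach an equilibrium, we play a strict improving move whenever there is one, and a tie otherwise.
\end{proof}

Theorem~\ref{thm:escape} does not extend to spread four.

\begin{theorem}\label{thm:none}
Let $\Delta\ge5$, and write $\Delta=3m+5+r$ with $m\ge0$ and $r\in\{0,1,2\}$. Let $1\le\delta\le\Delta$ and $h\ge1$. If $\Delta-\delta+h\ge4+r$, then $\calG(\delta,\Delta,h,2)$ contains a game with stubborn agents that has no equilibrium.
\end{theorem}

\begin{proof}
Put $\delta'=\max\{\delta,3m+2\}$ and $g=\delta'-(3m+2)$. The assumption says that $\delta-h\le3m+1$, so $0\le g\le h-1$. We first build a graph $\Gamma$ whose leaves hold stubborn agents.
\begin{itemize}
\item Start with two disjoint edges $u_1w_1$ and $u_2w_2$.
\item Attach $2m+1$ blue and $m$ red leaves to each $u_i$.
\item Attach $2m+3$ blue and $m+1$ red leaves to each $w_i$.
\item Add $g$ {\em spare} nodes. Join all of them to $u_1$ and $u_2$, and join $\max\{0,g-3\}$ of them to $w_1$ and $w_2$. Attach red leaves to each spare node until it has degree $\Delta$.
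\end{itemize}
Each $u_i$ has degree $\delta'$, and each $w_i$ has degree $\max\{3m+5,\delta'\}$. Both numbers lie between $\delta$ and $\Delta$.

It remains to raise the degrees of the leaves. If $g\ge1$, then $\Gamma$ is connected. We take $\Delta$ copies of it and merge the copies of each leaf into one node. If $g=0$, then $\Gamma$ has two components and $\delta<\Delta$. We do the same with $\Delta-1$ copies, and then join the two components by an edge between two merged leaves. In both cases, we obtain a connected graph with all degrees between $\delta$ and $\Delta$.

Fill all copies but one with stubborn red agents on their remaining nodes. This leaves $4+g$ nodes, which are shared by three strategic red agents. The game therefore has $g+1\le h$ holes.

A strategic agent at a spare node has utility $0$. It can improve by moving to an empty node among $u_1,w_1,u_2,w_2$, each of which has a blue neighbor. So in an equilibrium, exactly one of these four nodes is empty. By symmetry, it is $u_1$ or $w_1$.
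\begin{itemize}
\item If $u_1$ is empty, the agent at $w_1$ has utility $\frac{2m+3}{3m+4}$, and would obtain $\frac{2m+1}{3m+1}$ at $u_1$. This is an improvement, since $(2m+1)(3m+4)-(2m+3)(3m+1)=1$.
\item If $w_1$ is empty, the agent at $u_2$ has utility $\frac{2m+1}{3m+2}$, and would obtain $\frac{2m+3}{3m+5}$ at $w_1$. This is an improvement, since $(2m+3)(3m+2)-(2m+1)(3m+5)=1$.
\end{itemize}
Hence no assignment is an equilibrium.
\end{proof}

\section{Open Problems}

We determined which bounds on the degrees, the number of empty nodes and the number of types guarantee convergence in diversity-seeking jump games. The corresponding question for the existence of equilibria is only partly answered. With stubborn agents and $\Delta\ge5$, the smallest spread at which equilibria can fail to exist is exactly four if $\Delta\equiv2\pmod3$. It is four or five if $\Delta\equiv0\pmod 3$, and between four and six if $\Delta\equiv1\pmod 3$. Does this threshold really depend on the residue of $\Delta$? What is it for $\Delta\in\{3,4\}$, and how does it change when all agents are strategic?

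We also do not know whether the bounds on the number of moves in Theorems~\ref{thm:three} and~\ref{thm:escape} are tight. Finally, the result of \cite{nsv} on spider graphs shows that the shape of a topology can compensate for a large spread. It would be interesting to find the analogue of Theorem~\ref{thm:main} for trees or for planar graphs.

\end{document}
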